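\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}

\title{When Does Velocity Regularization Generalize?\\ An Integral Test and Minimax Rates for Noisy OT-Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OT-Transformers are trained with a penalty on the kinetic energy of their hidden states. We determine how much generalization a penalty of this kind can guarantee by itself. In our setting the depth is arbitrary, every step has its own unconstrained weights, the loss is bounded, and Gaussian noise is added at every step and to the output. The velocities come from a class of finite VC-type capacity $p$, such as a Transformer of fixed size. For a running cost $c$ of regular growth between linear and polynomial, a bound $A\ge1$ on the data-averaged action makes learning possible, uniformly over such classes, depths and data distributions, if and only if $\int_1^\infty c(v)v^{-3}\,dv=\infty$. Kinetic energy is the borderline power: its worst-case minimax excess risk from $N\ge p$ samples has order $\min\{1,A/\log(eN/p)\}$. For $c(v)=v^q$ the risk does not vanish when $q<2$, and it decays as $(A^{2/(q-2)}p/N)^{\min\{1/2,\,1-2/q\}}$, up to logarithms, when $q>2$. The upper bounds are attained by regularized training followed by a randomized compression. The lower bounds come from a Transformer of fixed size which, over many steps at noise level $\sigma$, memorizes the labels of $N$ well-separated inputs with kinetic energy $O(\sigma^2\log N)$.
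\end{abstract}

\section{Introduction}\label{sec:intro}
A residual network can be read as a controlled dynamical system, and this suggests regularizing the motion of its hidden states instead of its weights. The usual choice is the kinetic energy from optimal transport (OT) \cite{finlay,karkar,onken}. Kan, Li, Zhang, Sahai, Osher and Katsoulakis \cite{kan} built the OT-Transformer on this idea. They observed less overfitting on text, images and point clouds, and proposed optimal control as a way to explain the effect and to design further regularizers.

Their analysis gives a Lipschitz estimate and a generalization bound of order $N^{-1/d}$ in dimension $d$. It concerns the optimal feedback for a \emph{known} target: the optimal velocity in \cite{kan} is the gradient of a value function that depends on the label. A trained network never sees the label of a test input. This leaves the basic question open. \emph{Does a small action on the data prevent an arbitrarily deep Transformer from overfitting, and for which running costs?} The action controls no weight norm, no Lipschitz constant and no maximal speed, so the standard capacity bounds do not apply.

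Without noise, any labelling can be memorized at essentially no extra energy (Proposition~\ref{prop:nonoise}). We therefore add Gaussian noise at each step and to the output, and measure the action in units of the noise. The loss is bounded, the architecture of one step is fixed, and the weights may change freely from step to step. In this setting we answer the question. The following is a short form of Theorems~\ref{thm:test} and~\ref{thm:rates}.

\begin{theorem*}[Integral Test]
Let the running cost $c$ satisfy the growth condition \eqref{eq:cost}. Noisy networks of bounded action, with velocities from a class of finite capacity, can be learned uniformly over depth and data distribution if
\begin{equation}\label{eq:test}
\int_1^\infty \frac{c(v)}{v^3}\,dv=\infty .
\end{equation}
If the integral is finite, this fails for a Transformer of fixed size and every learning algorithm. For $c(v)=v^q$, the worst-case minimax rates are those of Table~\ref{tab:rates}.
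\end{theorem*}

\begin{table}[h]
\centering
\caption{Worst-case minimax excess risk of noisy networks with action at most $A\ge1$, capacity $p$ (at least an absolute constant) and $N\ge p$ samples. Entries are truncated at $1$.}
\vspace{0.5em}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Running cost $v^q$} & \textbf{Excess risk} & \textbf{Sharp up to}\\
\midrule
$1\le q<2$ & $1$ & constants\\
$q=2$ (kinetic energy) & $A/\log(eN/p)$ & constants\\
$2<q<4$ & $(A^{2/(q-2)}p/N)^{1-2/q}$ & powers of $\log N$\\
$q\ge4$ & $(A^{2/(q-2)}p/N)^{1/2}$ & powers of $\log N$\\
\bottomrule
\end{tabular}
\label{tab:rates}
\end{table}

For the noisy model, our contributions address each of the three aims of \cite{kan}.
\begin{itemize}
\item \textbf{Generalization.} With regularization strength $\lambda$ and noise level $\sigma$, the OT training objective bounds the test loss of a compressed network, up to a vanishing error, once $\lambda\sigma^2\gtrsim1/\log(eN/p)$. This order is optimal (Corollary~\ref{cor:lambda}). The quartic cost is the smallest power that gives the rate $N^{-1/2}$ up to logarithms.
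\item \textbf{Robustness.} Every network, optimal or not, obeys a forward stability estimate in terms of its action. Sending two inputs at distance $\delta$ to distinguishable outputs takes kinetic energy of order $\sigma^2\log(1/\delta)$ as $\delta\to0$ (Theorem~\ref{thm:stable}).
\item \textbf{Efficiency.} Every network is approximated by an ensemble whose members read $O(D)$ bits from it on average. The error is bounded by the action divided by a truncation of \eqref{eq:test} at speed $\sqrt D$, independently of depth and dimension (Theorem~\ref{thm:compress}).
\end{itemize}

\section{Background}\label{sec:background}
\paragraph{Notation.} A hidden state consists of $n$ tokens in $\R^d$, and $\|\cdot\|$ is the Frobenius norm on $\R^{d\times n}$. For signed measures $\|\cdot\|_1$ is the total mass norm, and $\TV(P,Q)=\frac12\|P-Q\|_1$. We write $a_\pm=\max\{\pm a,0\}$ and $\clip(a,b)=\max\{-b,\min\{a,b\}\}$ for $b\ge0$. The constant $C$ may change between occurrences and depends only on the exponent $q$ in \eqref{eq:cost}.

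\paragraph{Transformers.} A Transformer block applies a residual self-attention layer and then a residual feed-forward layer to the tokens, possibly with layer normalization \cite{vaswani}. A fixed stack of blocks defines, as its weights vary, a class $\cF$ of maps $f:\R^{d\times n}\to\R^{d\times n}$.

\paragraph{OT-Transformers.} The model of \cite{kan} uses such a stack as a velocity field on $[0,T]$. It takes $M$ Euler steps $X\mapsto X+\Delta f_m(X)$ of length $\Delta=T/M$, and is trained by adding $\lambda/2$ times the kinetic energy $\Delta\sum_m\|f_m(X_m)\|^2$ to the loss. The theory in \cite{kan} allows arbitrary dependence on both time and state. We allow arbitrary dependence on time, but require each $f_m$ to lie in $\cF$. A \emph{network} is thus a sequence $\theta=(f_1,\dots,f_M)\in\cF^M$. Shared weights are a special case.

\section{Noisy OT-Transformers}\label{sec:model}
\paragraph{The Need for Noise.} Moving a distance $\rho$ in time $T$ costs kinetic energy at least $\rho^2/T$. Without noise, memorization costs essentially no more.

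\begin{prop}\label{prop:nonoise}
There is a fixed ReLU architecture on $\R^2$ with the following property. For all $M\ge N$, $\rho>0$ and $y_1,\dots,y_N\in\{\pm1\}$, some noiseless network with $M$ steps sends each $(0,i)$ to $(\rho y_i,i)$ with kinetic energy $\frac{M}{M-N+1}\,\rho^2/T$.
\end{prop}

\paragraph{Model Formulation.} Given an embedded input $x$ and independent standard Gaussians $\xi_0,\dots,\xi_M$, set $X_0=x$, $f_0=0$ and
\begin{equation}\label{eq:dyn}
\begin{aligned}
X_{m+1}&=X_m+\Delta f_m(X_m)+\sigma\sqrt\Delta\,\xi_m,\qquad 0\le m<M,\\
X_{M+1}&=X_M+\Delta f_M(X_M)+\sigma\sqrt T\,\xi_M .
\end{aligned}
\end{equation}
The output is $X_{M+1}$, and $P_\theta(x)$ denotes its law. The last increment doubles the total variance of the noise. It lets us dispense with all regularity assumptions on the output layer.

\paragraph{Running Costs.} A running cost is a continuous function $c:[0,\infty)\to[0,\infty)$, continuously differentiable on $(0,\infty)$, such that for some $q\ge1$
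\begin{equation}\label{eq:cost}
c(0)=0,\qquad c(1)=1,\qquad c(v)\le vc'(v)\le q\,c(v)\quad(v>0).
\end{equation}
The \emph{action} of $\theta$ at $x$ is
\[
\cA_\theta(x)=\frac1M\sum_{m=1}^M\E\,c\Big(\frac{\sqrt T}{\sigma}\|f_m(X_m)\|\Big).
\]
Let $G(X,y)$ be the loss of the output $X$ against the target $y$, with the output layer included. We write $R(\theta)$ and $\cA(\theta)$ for the averages of $\E\,G(X_{M+1},y)$ and $\cA_\theta(x)$ over a data distribution $\mu$. We write $\widehat R(\theta)$ and $\widehat\cA(\theta)$ for their averages over $N$ independent samples. For $c(v)=v^2$, the training objective of \cite{kan} becomes
\begin{equation}\label{eq:obj}
\widehat R(\theta)+\tfrac12\lambda\sigma^2\widehat\cA(\theta).
\end{equation}
From now on we measure time in units of $T$ and distance in units of $\sigma\sqrt T$. This puts $\sigma=T=1$ in \eqref{eq:dyn} and leaves the action unchanged. We keep the name $\lambda\sigma^2$ for the coefficient in \eqref{eq:obj}.

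Our results depend on the cost through the function
\begin{equation}\label{eq:Phi}
\Phi(D)=1+\int_{1/D}^1c(s^{-1/2})\,ds=1+2\int_1^{\sqrt D}\frac{c(v)}{v^3}\,dv,\qquad D\ge1 .
\end{equation}
On the time scale $s$, a velocity must have size $s^{-1/2}$ to compete with the noise. Thus $\Phi(D)$ is the cost of competing on all scales between $1/D$ and $1$. For kinetic energy, $\Phi(D)=1+\log D$.

\section{Theoretical Analysis}\label{sec:theory}
\paragraph{Assumptions and Scope.} The loss $G$ is any measurable function with values in $[0,1]$. A \emph{test} of a velocity $f$ is a yes-or-no question of the form
\begin{equation}\label{eq:query}
a\,e^{-\|\xi-sf(X)\|^2/2}+a'e^{-\|\xi'-sf(X)\|^2/2}>u,
\end{equation}
where $X,\xi,\xi'\in\R^{d\times n}$ and $a,a',s,u\in\R$. The \emph{capacity} of $\cF$ is the largest number of tests to which members of $\cF$ give all possible combinations of answers. This is a VC dimension. We assume that it is at most $p$, where $1\le p\le N$, and put
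\[
\varrho=\frac pN\log\frac{eN}p .
\]
Capacity refers to a single step. It is finite for every fixed Transformer with softmax attention, ReLU activations, layer normalization and unrestricted real weights. For weights of finite precision, it is at most the number of bits that store them; see Appendix~\ref{app:assume}. We make the customary measurability assumptions on suprema and approximate minimizers.

\paragraph{Compression.} All our upper bounds rest on the following approximation. Its constant does not depend on $M$, $d$, $n$ or $\cF$.

\begin{theorem}\label{thm:compress}
For every $M$ and $D\ge1$ there is a randomized algorithm that accesses a network only through tests \eqref{eq:query}, and whose output law $Q^D_\theta(x)$ satisfies
\[
\TV\big(P_\theta(x),Q^D_\theta(x)\big)\le C\,\frac{\cA_\theta(x)}{\Phi(D)}\qquad\text{for all }\theta\text{ and }x.
\]
It makes at most $6D$ tests in expectation. The list of steps to be tested is drawn independently of $\theta$ and $x$.
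\end{theorem}

The algorithm visits a random set of steps with spacing about $h$. At each one it draws two Gaussian increments and lets the velocity choose between them. The error comes essentially from speeds of order $h^{-1/2}$ or more, measured along the \emph{original} trajectories. A single scale $h$ can be bad, but a network pays separately for each scale that it spoils. Choosing $h$ at random produces the denominator $\Phi(D)$. The proof is in Appendices~\ref{app:bit}--\ref{app:scales}.

\paragraph{Stable Forward Propagation.} The compressed network adds noise before its first test, which makes it stable.

\begin{theorem}\label{thm:stable}
For all $\theta$, $x$, $x'$ and $D\ge1$,
\[
\TV\big(P_\theta(x),P_\theta(x')\big)\le C\sqrt D\,\|x-x'\|+C\,\frac{\cA_\theta(x)+\cA_\theta(x')}{\Phi(D)} .
\]
Conversely, for every $\delta\in(0,1]$ there are a network and two inputs at distance at most $\delta$, each of action at most $C\Phi(\delta^{-2})$, whose output laws are at total variation distance at least $0.98$.
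\end{theorem}

For kinetic energy, take $D=1/\delta$. The two halves then show that the cost of such a separation has order $\log(1/\delta)$ as $\delta\to0$. See Appendix~\ref{app:stable}.

\paragraph{Generalization.} Let $R^D(\theta)$ be the test loss when predictions are drawn from $Q^D_\theta$.

\begin{theorem}\label{thm:gen}
Fix $M$, $D\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\cF^M$ satisfies
\[
|R^D(\theta)-\widehat R(\theta)|\le C\,\frac{\widehat\cA(\theta)}{\Phi(D)}+C\sqrt{D\varrho}+\sqrt{\frac{\log(2/\delta)}{2N}} .
\]
The same bound holds for $|R(\theta)-\widehat R(\theta)|$ with $\widehat\cA(\theta)+\cA(\theta)$ in place of $\widehat\cA(\theta)$.
\end{theorem}

The first bound uses only training quantities. The second concerns the uncompressed network, and its extra term involves no labels. If the embedding and output layers are also trained and take $b$ bits to store, a union bound replaces $\delta$ by $2^{-b}\delta$ in the last term. The proof is in Appendix~\ref{app:gen}.

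\paragraph{Memorization.} The same function $\Phi$ governs the cost of storing arbitrary labels.

\begin{theorem}\label{thm:mem}
There is an absolute constant $p_0$ with the following property. For every $k\ge1$ there is a class $\cF_k$ of capacity at most $p_0k$, realized by one Transformer architecture with $O(k)$ weights, one token, ReLU activations and a final layer normalization. For every integer $J\ge1$ there are a number of steps $M$ and distinct inputs $x_0$ and $x_{jl}$, $1\le j\le J$, $1\le l\le k$, such that for each choice of signs $b_{jl}$ some $\theta\in\cF_k^M$ satisfies:
\begin{enumerate}
\item on input $x_{jl}$, the first output coordinate has sign $b_{jl}$ with probability at least $0.99$;
\item $\cA_\theta(x_{jl})\le C\Phi(J)$ for all $j,l$, and $\cA_\theta(x_0)\le1/2$.
\end{enumerate}
\end{theorem}

Each group of $k$ inputs receives a time slot of length $1/(2J)$. Before its slot, a drift resembling that of a Brownian bridge concentrates one coordinate near zero. During the slot, the labels are written into that coordinate. Afterwards a Bessel drift protects their signs. Only the writing uses the labels, so one small Transformer performs the other two operations for all groups at once. See Appendix~\ref{app:mem}.

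\paragraph{The Integral Test and Minimax Rates.} A \emph{learner} maps $N$ samples to an arbitrary randomized predictor. It knows $\cF$, $M$, $G$, $c$ and $A$, but not $\mu$. Define
\[
\cE_p(A,N)=\sup_{\cF,M,G}\ \inf_{\text{learner}}\ \sup_\mu\Big\{\E[\text{test loss of the learner}]-\inf_{\theta\in\cF^M:\,\cA(\theta)\le A}R(\theta)\Big\},
\]
where $\cF$ ranges over classes of capacity at most $p$ in any dimension.

\begin{theorem}\label{thm:test}
Let $c$ satisfy \eqref{eq:cost}, and let $A\ge1$ and $N\ge p\ge p_0$. Then
\[
\frac1C\min\Big\{1,\frac A{\Phi(N/p)}\Big\}\le\cE_p(A,N)\le C\inf_{D\ge1}\Big\{\frac A{\Phi(D)}+\sqrt{D\varrho}\Big\}.
\]
In particular, $\cE_p(A,N)\to0$ as $N\to\infty$ if and only if \eqref{eq:test} holds.
\end{theorem}

\begin{theorem}\label{thm:rates}
Let $c(v)=v^q$, $A\ge1$ and $N\ge p\ge p_0$.
\begin{enumerate}
\item If $1\le q<2$, then $1/C\le\cE_p(A,N)\le1$.
\item If $q=2$, then $\cE_p(A,N)$ is within a constant factor of $\min\{1,A/\log(eN/p)\}$.
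\item If $q>2$, then $r_N/C\le\cE_p(A,N)\le C(\log eN)^{q/2+2}\,r_N$, where
\[
r_N=\min\big\{1,A^{2/(q-2)}p/N\big\}^{\min\{1/2,\,1-2/q\}} .
\]
\end{enumerate}
\end{theorem}

The lower bounds hold for binary classification with the single class $\cF_{\lfloor p/p_0\rfloor}$, and hence with any architecture containing it. The nontrivial upper bounds are attained by minimizing the training loss plus a multiple of $\widehat\cA$, and then compressing. The third case needs more than Theorem~\ref{thm:gen}: we compare consecutive scales and use that they differ only when a rare large speed is met. The proofs are in Appendices~\ref{app:lower}--\ref{app:power}. They also locate the threshold for the regularization strength.

\begin{cor}\label{cor:lambda}
Let $c(v)=v^2$, $N\ge p\ge p_0$ and $D=\sqrt{N/p}$.
\begin{enumerate}
\item If $\lambda\sigma^2\ge C/\log(eN/p)$, then for each $M$, with probability at least $1-\delta$ and for all $\theta$, the test loss $R^D(\theta)$ exceeds the objective \eqref{eq:obj} by at most $C(p/N)^{1/5}+\sqrt{\log(2/\delta)/(2N)}$.
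\item If $\lambda\sigma^2\le1/(C\log(eN/p))$, there are a class of capacity at most $p$, a number of steps, and finitely many binary classification problems with two properties. The infimum of \eqref{eq:obj} is at most $0.02$ on every sample, and every learner has expected test error at least $0.49$ on one of the problems.
\end{enumerate}
\end{cor}

\section{Discussion and Summary}
In the presence of noise, the OT penalty of \cite{kan} does control generalization at every depth, with no help from weight norms. It does so by a narrow margin. Reaching a small excess risk $\varepsilon$ takes $p\exp(\Theta(A/\varepsilon))$ samples in the worst case. A cost proportional to $v^2/\log(e+v)$ still passes the integral test, while one proportional to $v^2/\log^2(e+v)$ fails it. Any power above two makes the sample size polynomial. For the fourth power the rate is $\sqrt{Ap/N}$ up to logarithms, as if the network had only $A$ steps.

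These are worst-case statistical statements. The noise is present during both training and prediction. The lower bounds use many steps, step-dependent weights and widely separated inputs. Shared weights, small depth or favorable data can give better rates. The action sums over all tokens and coordinates and may be large in practice. We do not analyze the optimizer, and whether a quartic penalty improves trained language models remains an experimental question.

\appendix
\section{Related Work}
\paragraph{Kinetic Regularization.} The penalty was used for normalizing flows in \cite{finlay,onken} and for classifiers in \cite{karkar}. Existence of minimizers is studied in \cite{isobe}, and approximation in \cite{marzouk}. An energy bound is related to Rademacher complexity for implicit neural representations in \cite{dinr}. We know of no earlier characterization of the running costs that give depth-uniform learning, or of the resulting minimax rates.

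\paragraph{Generalization of Deep Networks.} The bounds in \cite{bft,golowich} involve products of weight norms. Marion \cite{marion} obtains a depth-independent bound for bounded weights that vary slowly with depth, with a constant exponential in the weight bound. Akman, Saldi and Y\"uksel \cite{akman} treat Transformer training as a control problem with compact state and weight sets. Their stability constant involves a one-layer Lipschitz constant raised to the depth. Fathollah Pour and Ashtiani \cite{pour} showed that noise between layers can replace weight bounds, although their estimates still grow with the number of layers. Here that number is replaced by a function of the action.

\paragraph{Ensembles and Simulation.} The view of residual networks as ensembles of shallow ones is due to Veit, Wilber and Belongie \cite{veit}. Our sampler at a single scale builds on randomized parametrix expansions \cite{bally}, including the use of singular gap distributions to absorb the singularity of the heat kernel \cite{andersson}. Blanchet, Jin and Liu \cite{blanchet} use such expansions for exact simulation with bounded differentiable coefficients. The closest sampler is that of Wang and Zhang \cite{wang}, which handles bounded measurable drift uniformly in dimension, using inverse-square-root gaps and clipping. Letting the drift choose between Gaussian increments resembles the Barker proposal \cite{barker}. What we need beyond these works is an estimate for unbounded drift in terms of its own trajectories, and the average over scales that turns this estimate into $1/\Phi(D)$.

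\paragraph{Logarithmic Costs.} Logarithmic lower bounds for separating or mixing points are known for deterministic flows in terms of Sobolev norms of the velocity \cite{crippa} or norms of the weights \cite{esteve}. Theorem~\ref{thm:stable} is an analogue for noisy flows that involves only the speed.

\section{Proofs of the Compression and Memorization Theorems}
\subsection{Assumptions and Justification}\label{app:assume}
A finite class has capacity at most $\log_2|\cF|$. For real weights, we use two known results.
\begin{enumerate}
\item A family of sets with $W$ real parameters, whose membership is decided by $t$ arithmetic operations, exponentials and comparisons, has VC dimension $O(W^2t^2)$ \cite[Theorem~8.14]{anthony}. So a softmax and ReLU Transformer without normalization has capacity polynomial in the cost of one evaluation.
\item A family definable by a first-order formula over $(\R,+,\cdot,<,\exp)$ has finite VC dimension \cite{wilkie,laskowski}. This covers layer normalization.
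\end{enumerate}
By Sauer's lemma, the members of $\cF$ give at most $(eN/p)^p=e^{N\varrho}$ patterns of answers to any $N$ tests.

Condition \eqref{eq:cost} says that $c(v)/v$ is nondecreasing and $c(v)/v^q$ is nonincreasing. For $t,v\ge0$ and $D\ge1$ it gives
\begin{equation}\label{eq:elem}
c(tv)\le\max\{t,t^q\}\,c(v),\qquad c(\sqrt D)/D\le C\Phi(D),\qquad\Phi(2D)\le C\Phi(D).
\end{equation}
The second inequality is clear for $D\le2$, and otherwise follows by restricting the first integral in \eqref{eq:Phi} to $[1/D,2/D]$. The third follows from $\Phi(2D)-\Phi(D)\le c(\sqrt{2D})/(2D)$ and the first two.

\subsection{Memorization Without Noise}
\begin{proof}[Proof of Proposition~\ref{prop:nonoise}]
Write the state as $(z,a)$ and let $v=\rho/((M-N+1)\Delta)$. At step $i\le N$ use the velocity $(vy_i(1-|a-i|)_+,0)$. It moves only the $i$th input, to $z=v\Delta y_i$. At the remaining steps use $(\clip(z/\Delta,v),0)$. Each input then moves in the direction of its label at speed $v$ for exactly $M-N+1$ steps. Its energy is $v^2\Delta(M-N+1)$, as claimed.
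\end{proof}

\subsection{A Move That Uses One Test}\label{app:bit}
For a vector $w$ and $r\in(0,1]$, put
\[
\gamma(\xi)=\frac{e^{\langle w,\xi\rangle-\|w\|^2/2}-1}{r}.
\]
The \emph{$(w,r)$-move} draws independent standard Gaussians $\xi,\xi'$ and a uniform $V\in[-1,1]$. It returns $\xi$ if $\gamma(\xi)-\gamma(\xi')>V$, and $\xi'$ otherwise. When $w=sf(X)$, this decision is a test \eqref{eq:query}. Define the increasing function
\[
\chi(s)=s\exp\big(-1/(400s^2)\big),\qquad\chi(0)=0 .
\]
It satisfies $\chi(s)\le s$, $\chi(s)\le Cs^q$ and $\chi(s)\le Cs^{q+1}$.

\begin{lemma}\label{lem:bit}
If $\|w\|/r\le2s$, the law of the $(w,r)$-move is within $8\chi(s)$, in the norm $\|\cdot\|_1$, of the signed measure
\[
\mathcal N(0,I)+r^{-1}\big(\mathcal N(w,I)-\mathcal N(0,I)\big).
\]
\end{lemma}
\begin{proof}
Relative to $\mathcal N(0,I)$, the move has density $1+\E_{\xi'}\clip(\gamma(\xi)-\gamma(\xi'),1)$. The signed measure has density $1+\gamma(\xi)$. Since $\E\gamma=0$, the distance is at most
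\[
\E\big(|\gamma(\xi)-\gamma(\xi')|-1\big)_+\le2\,\E\big(|\gamma|-\tfrac12\big)_+ .
\]
Let $u=2s$. We must bound this by $4ue^{-1/(100u^2)}$. If $u\ge1/2$, it suffices that $\E|\gamma|\le\|w\|/r\le u$.

If $u<1/2$, then $\E\gamma^2=(e^{\|w\|^2}-1)/r^2\le2u^2$. The event $|\gamma|>1/2$ forces
\[
|\langle w,\xi\rangle|>\log(1+r/2)-\|w\|^2/2\ge r/3-r/8>r/5,
\]
so it has probability at most $2e^{-1/(50u^2)}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{The Sampler at One Scale}\label{app:sampler}
A \emph{scale} is a number $h=2^i\Delta\le1$ with $i\in\mathbb Z$. Put $t_m=m\Delta$ for $m\le M$ and $t_{M+1}=2$. The noise added between $X_l$ and $X_m$ then has covariance $(t_m-t_l)I$.

\paragraph{Coarse scales.} Suppose $h=\nu\Delta$ with $\nu\ge1$. Let $\Gamma=\lceil\nu U^2\rceil$, with $U$ uniform on $(0,1)$, and let $\Gamma_0$ have law $\Prob(\Gamma_0=g)=\Prob(\Gamma\ge g)/\E\Gamma$ for $g\ge1$. Both have support $\{1,\dots,\nu\}$, and
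\begin{equation}\label{eq:gaps}
\E\Gamma\ge\frac\nu3,\qquad
r(g):=\frac{\Prob(\Gamma=g)}{\Prob(\Gamma\ge g)}\ge\frac1{2\sqrt{g\nu}},\qquad
r_0(g):=\frac{\Prob(\Gamma_0=g)}{\Prob(\Gamma_0\ge g)}\ge\frac1\nu .
\end{equation}
Here we used $\Prob(\Gamma=g)=(\sqrt g-\sqrt{g-1})/\sqrt\nu$ and the monotonicity of $\Prob(\Gamma_0=g)$.

Start at $M+1$, subtract $\Gamma_0$, and then repeatedly subtract independent copies of $\Gamma$. The positive indices reached in this way are called \emph{selected}. Each index in $\{1,\dots,M\}$ is selected with probability $1/\E\Gamma$. Indeed, the probability $\pi_g$ of reaching $M+1-g$ satisfies
\[
\pi_g=\Prob(\Gamma_0=g)+\sum_{l=1}^{g-1}\pi_{g-l}\,\Prob(\Gamma=l),
\]
and induction gives $\pi_g=1/\E\Gamma$.

The sampler runs forward through the selected indices. At the smallest one, $m$, it draws its state from $\mathcal N(x,t_mI)$. From a selected index $l$ with state $X$, it goes to the next selected index $m$, or to $m=M+1$ if there is none. It does so by adding $\sqrt{t_m-t_l}$ times a $(w,r)$-move with
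\[
w=\frac{\Delta f_l(X)}{\sqrt{t_m-t_l}},\qquad
r=\begin{cases}r(m-l),&m\le M,\\ r_0(m-l),&m=M+1.\end{cases}
\]
By \eqref{eq:gaps}, and since $t_{M+1}-t_l\ge1$ and $h\le1$, in both cases
\begin{equation}\label{eq:ratio}
\|w\|/r\le2\sqrt h\,\|f_l(X)\| .
\end{equation}

\paragraph{Fine scales.} Suppose $h<\Delta$. The sampler starts from $\mathcal N(x,\Delta I)$ and selects every index. At index $l$ with state $X$, it adds $\sqrt h$ times the sum of $\Delta/h$ independent $(\sqrt h f_l(X),1)$-moves. At $l=M$ it also adds an independent $\mathcal N(0,(1-\Delta)I)$ vector.

At either kind of scale, the expected number of tests is at most $3/h$. For later use we allow the sampler to be \emph{killed at speed} $B\in(0,\infty]$: it then stops without output as soon as $\|f_l(X)\|\ge B$ at a selected index.

\begin{lemma}\label{lem:scale}
The sub-probability law $Q$ of the output of the sampler at scale $h$, killed at speed $B$, satisfies
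\begin{equation}\label{eq:scale}
\|P_\theta(x)-Q\|_1\le\frac{24}h\,\Delta\sum_{l=1}^M\E\Big[\chi\big(\sqrt h\,\|f_l(X_l)\|\big)+\mathbf 1\{\|f_l(X_l)\|\ge B\}\Big],
\end{equation}
where $X_l$ follows the original dynamics \eqref{eq:dyn}. In particular, the right side bounds the probability of being killed.
\end{lemma}
\begin{proof}
Let $e_l$ be $8$ times the $l$th expectation in \eqref{eq:scale}. At a fine scale, Lemma~\ref{lem:bit} with $r=1$ shows that replacing step $l$ changes the image of the law of $X_l$ by at most $(\Delta/h)e_l$. Sub-Markov kernels are contractions in $\|\cdot\|_1$, so these errors add up to at most \eqref{eq:scale}.

Now consider a coarse scale. Let $\rho_m$ be the law of $X_m$, let $\sH_{l,m}$ be convolution with $\mathcal N(0,(t_m-t_l)I)$, and let $\sS_l$ be the kernel of $X\mapsto X+\Delta f_l(X)$. Kernels act on measures from the right. Telescoping the relation $\rho_{l+1}=\rho_l\sS_l\sH_{l,l+1}$ gives
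\[
\rho_m=\rho_j\sH_{j,m}+\sum_{l=j}^{m-1}\rho_l(\sS_l-I)\sH_{l,m}\qquad(0\le j<m).
\]
Write $\Gamma^{(m)}=\Gamma$ for $m\le M$ and $\Gamma^{(M+1)}=\Gamma_0$. Average the identity over $j=(m-\Gamma^{(m)})_+$. The summand with index $l\ge1$ is present with probability $\Prob(\Gamma^{(m)}\ge m-l)$, and the one with $l=0$ vanishes. Therefore
\begin{equation}\label{eq:renewal}
\rho_m=\Prob(\Gamma^{(m)}\ge m)\,\rho_0\sH_{0,m}+\sum_{l=1}^{m-1}\Prob(\Gamma^{(m)}=m-l)\,\rho_l\sK_{l,m},
\end{equation}
where $\sK_{l,m}=\sH_{l,m}+r^{-1}(\sS_l-I)\sH_{l,m}$ and $r$ is the value used by the sampler between $l$ and $m$.

Let $\widetilde\sK_{l,m}$ be the sub-Markov kernel that the sampler actually uses. Let $\widetilde\rho_m$ be the law of its state at $m$, given that $m$ is selected, and let $\widetilde\rho_{M+1}=Q$. The gaps are independent, so conditioning on the preceding selected index shows that $\widetilde\rho$ satisfies \eqref{eq:renewal} with $\widetilde\sK$ in place of $\sK$. Lemma~\ref{lem:bit} and \eqref{eq:ratio} give $\|\rho_l(\sK_{l,m}-\widetilde\sK_{l,m})\|_1\le e_l$. Write
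\[
\rho_l\sK_{l,m}-\widetilde\rho_l\widetilde\sK_{l,m}=\rho_l(\sK_{l,m}-\widetilde\sK_{l,m})+(\rho_l-\widetilde\rho_l)\widetilde\sK_{l,m}.
\]
The signed kernel acts only on the true law, and earlier errors pass through a contraction. Hence $d_m=\|\rho_m-\widetilde\rho_m\|_1$ obeys
\[
d_m\le\sum_{l=1}^{m-1}\Prob(\Gamma^{(m)}=m-l)\,(e_l+d_l).
\]
Iterating, we obtain
\[
d_{M+1}\le\sum_{l=1}^M\Prob(l\text{ is selected})\,e_l\le\frac{3\Delta}h\sum_{l=1}^Me_l .\qedhere
\]
\end{proof}

\subsection{Averaging over Scales}\label{app:scales}
\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Let $h_0\in(1/2,1]$ be the largest scale, let $h_j=2^{-j}h_0$, and let $j_*$ be the first index with $h_{j_*}\le1/D$. Then $h_{j_*}\ge1/(2D)$. For $0\le j\le j_*$ put
\[
B_j=h_j^{-1/2},\qquad g_j=\frac{c(B_j)}{B_j},\qquad\omega_j=\frac{g_j-g_{j-1}}{B_j}\ge0,
\]
with $g_{-1}=0$. The algorithm picks $j$ with probability proportional to $\omega_j$ and runs the sampler at scale $h_j$ without killing. It makes at most $6D$ tests in expectation.

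Summation by parts gives
\[
\sum_j\omega_j\ge(1-2^{-1/2})\sum_j\frac{g_j}{B_j}=(1-2^{-1/2})\sum_jh_j\,c(h_j^{-1/2}).
\]
The last sum is at least $1/2$. It is also at least $\Phi(D)-1$, because the intervals $[h_j,2h_j]$ cover $[1/D,1]$. Thus $\sum_j\omega_j\ge\Phi(D)/C$. By Lemma~\ref{lem:scale}, it remains to show that
\[
\sum_j\omega_jB_j^2\,\chi(v/B_j)\le C\,c(v)\qquad(v>0).
\]
Since $\chi(s)\le s$, the terms with $B_j\le v$ sum to at most $v\sum_{B_j\le v}(g_j-g_{j-1})\le c(v)$. For $B_j>v$ we have $\omega_jB_j^2\le c(B_j)\le(B_j/v)^qc(v)$. Since $\chi(s)\le Cs^{q+1}$, these terms sum to at most $Cc(v)\sum_{B_j>v}v/B_j\le Cc(v)$.
\end{proof}

\subsection{Memorization with Noise}\label{app:mem}
\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Put $\nu=2J$, and let $\kappa\ge\max\{3,q/2\}$ be an integer fixed below. Only the first coordinate $z$ of the state will have a drift. We use the rescaled variables $u=\nu t\in[0,\nu]$ and $\zeta=\sqrt\nu z$, and call $[i-1,i)$ \emph{slot} $i$. A drift $\eta$ for $\zeta$ corresponds to the speed $\sqrt\nu|\eta|$.

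\emph{Step 1: an ideal process.} For an input in group $j\le J$ with sign $b$, let $\zeta_0=0$ and $d\zeta=\eta\,du+dW$, where during slot $i$
\begin{equation}\label{eq:ideal}
\eta=\begin{cases}-\zeta/(j-i),&i<j,\\ \kappa b,&i=j,\\ \kappa\zeta/\max\{1,\zeta^2\},&i>j.\end{cases}
\end{equation}
Before slot $j$ the process is a centered Gaussian. If its variance is at most $r+1$ at the start of the slot with $j-i=r$, then it is at most $2r$ throughout that slot. At the end of the slot it is at most
\[
r/2+(r/2+1)e^{-2/r}\le r .
\]
By induction these bounds hold in all slots before $j$. Consequently $b\zeta_j$ is Gaussian with mean $\kappa$ and variance at most $2$.

\emph{Step 2: the sign survives.} After time $j$, and until it reaches $1$, the process $b\zeta$ is a Bessel process of dimension $2\kappa+1$. From a starting point at least $2$, such a process reaches $1$ with probability at most $2^{1-2\kappa}$. After a time at least $\nu/2$ it stochastically dominates $\sqrt{\nu/2}\,\|Z\|$, with $Z$ standard Gaussian in $\R^{2\kappa+1}$. The ideal output is $\zeta_\nu/\sqrt\nu+\xi$ with $\xi\sim\mathcal N(0,1)$. Its sign is therefore wrong with probability at most
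\[
\Prob(\kappa+\sqrt2\,\xi<2)+2^{1-2\kappa}+\Prob\big(\|Z\|/\sqrt2+\xi\le0\big).
\]
Fix $\kappa$, depending only on $q$, so that this is below $0.005$.

\emph{Step 3: the action.} The ideal action is $\nu^{-1}\E\int_0^\nu c(\sqrt\nu|\eta|)\,du$. In the slot with $j-i=r\ge1$, the drift is a centered Gaussian of variance at most $2/r$. By \eqref{eq:elem}, the slots $i\le j$ contribute at most
\[
\frac C\nu\Big(c(\sqrt\nu)+\sum_{r=1}^Jc\big(\sqrt{\nu/r}\big)\Big)\le C\Phi(\nu).
\]
For the later slots, put $w=1+\zeta^2$ and $\psi(w)=\int_1^wc(\sqrt{\nu/s})\,ds$. This function is increasing and concave, and \eqref{eq:cost} gives $\psi''\ge-q\psi'/(2w)$. The generator of $\zeta$, applied to $\psi(1+\zeta^2)$, equals
\[
(1+2\zeta\eta)\psi'+2\zeta^2\psi''\ge\Big(1+2\kappa\min\{1,\zeta^2\}-\frac{q\zeta^2}{1+\zeta^2}\Big)\psi'\ge\psi' .
\]
Also $|\eta|\le\kappa\sqrt{2/w}$, so $c(\sqrt\nu|\eta|)\le C\psi'(w)$. Since $\zeta\eta\le\kappa$, we have $\E w_\nu\le C\nu$. It\^o's formula and Jensen's inequality now give
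\[
\E\int_j^\nu c(\sqrt\nu|\eta|)\,du\le C\,\E\psi(w_\nu)\le C\psi(C\nu)\le C\nu\Phi(\nu).
\]
The last step uses $\psi(\nu)=\nu(\Phi(\nu)-1)$ and $\psi'\le1$ on $[\nu,\infty)$. Thus the ideal action is at most $C\Phi(\nu)\le C\Phi(J)$.

We also allow the group $j=0$, which uses the last line of \eqref{eq:ideal} throughout. Its drift is bounded and vanishes at infinity, so its action tends to zero as its starting point tends to infinity. Fix a starting point $z_*$ with action at most $1/4$.

\emph{Step 4: the Transformer.} Write the state as $(z,a,a',\dots)$. For $\mathbf b\in\{\pm1\}^k$, let $\tau_{\mathbf b}$ be the piecewise linear interpolant of $l\mapsto\mathbf b_l$, constant outside $[1,k]$. For real parameters $i$ and $\nu,\varepsilon>0$, put $\zeta=\sqrt\nu z$, $r=\varepsilon^2a-i$ and
\begin{align*}
U_1&=-\clip(\zeta,r_+/\varepsilon)+\kappa\clip\big(\tau_{\mathbf b}(\varepsilon^2a'),(1-|r|)_+\big)+\kappa\clip\big(\zeta,\min\{1,r_-\}\big),\\
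U_2&=\max\big\{1,\ r,\ \min\{|\zeta|,r_-/\varepsilon\}\big\},\\
f&=\Big(\frac{\sqrt\nu\,U_1}{\sqrt{U_2^2+\varepsilon^2U_1^2}},\,0,\dots,0\Big).
\end{align*}
Let $\cF_k$ be the class of all these maps. The pair $(U_1,U_2)$ is computed by a bounded number of one-hidden-layer ReLU maps on $\R^d$, with $d$ an absolute constant and width $O(k)$. Each such map is a Transformer block with zero attention output, since $2d$ further units cancel the skip connection. Let the last block output $(\varepsilon U_1,-\varepsilon U_1,U_2,-U_2,0,\dots,0)$. A layer normalization whose gain is supported on the first coordinate then yields $f$.

To bound the capacity, fix $\mathbf b$. The answer to a test is determined by $2k+1$ conditions on the real parameters: $k$ comparisons that locate $\varepsilon^2a'$, and the $k+1$ versions of the test in which $\tau_{\mathbf b}$ is replaced by one of its affine pieces. All these conditions come from one definable family that does not depend on $k$. By Appendix~\ref{app:assume} and Sauer's lemma, any $L$ tests receive at most $2^k(eL(2k+1))^{V_0}$ patterns of answers, with $V_0$ absolute. This is less than $2^L$ when $L>p_0k$, for a suitable absolute $p_0$.

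\emph{Step 5: discretization.} Take the inputs
\[
x_{jl}=(0,j/\varepsilon^2,l/\varepsilon^2,0,\dots,0),\qquad x_0=(z_*,0,\dots,0).
\]
At step $m$ use the slot index $i=\lceil\nu m/M\rceil$ and the signs $\mathbf b=(b_{i1},\dots,b_{ik})$, with arbitrary signs if $i>J$. Drive \eqref{eq:dyn} and the ideal process by the same Brownian path. Keep $J$ fixed, and let $\varepsilon\to0$ and $M\to\infty$.

Since $|U_1|\le|\zeta|+2\kappa$ and $U_2\ge1$, Gr\"onwall's inequality bounds the discrete $\zeta$ by a constant times one plus the supremum of the Brownian path. The constant does not depend on $\varepsilon$ or $M$. On each path, $\varepsilon^2a$ and $\varepsilon^2a'$ stay within $O(\varepsilon^2)$ of their initial values. In particular $r=j-i+O(\varepsilon^2)$. Checking the cases $i<j$, $i=j$ and $i>j$ shows that the rescaled drift converges to \eqref{eq:ideal}, uniformly for bounded $\zeta$.

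The limiting drift is Lipschitz in $\zeta$ and constant in time on each slot. A second application of Gr\"onwall's inequality gives uniform convergence of the paths. By dominated convergence, the actions and error probabilities converge too. There are finitely many inputs and sign arrays, so one pair $(\varepsilon,M)$ works for all of them.
\end{proof}

\section{Auxiliary Lemma}
Write $P$ and $P_N$ for population and sample averages. The next lemma is a form of the offset Rademacher bound of \cite{liang}.

\begin{lemma}\label{lem:offset}
Suppose a class of functions $Z$ with values in $[-1,1]$ produces at most $e^H$ value vectors on any $N$ points. Then, for $\eta\in(0,1]$,
\[
\E\sup_Z\big[(P-P_N)Z-\eta P_N|Z|\big]\le\frac{5H}{\eta N}.
\]
\end{lemma}
\begin{proof}
With $Z'=Z+\frac\eta2|Z|$, the bracket equals $(P-P_N)Z'-\frac\eta2(P+P_N)|Z|$. Replace $P$ by an independent sample using Jensen's inequality, and symmetrize with independent signs $\epsilon_i$. This gives the bound
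\[
\frac2N\,\E\sup_Z\sum_{i=1}^N\Big(\epsilon_iZ_i'-\frac\eta2|Z_i|\Big).
\]
We have $(Z_i')^2\le\frac94|Z_i|$. Hence, given the sample, each sum has moment generating function at most $1$ at the point $4\eta/9$. The expected maximum of $e^H$ such sums is at most $9H/(4\eta)$.
\end{proof}

\section{Derivations for Robustness and Generalization}
\subsection{Stable Forward Propagation}\label{app:stable}
\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Given the scale and the selected indices, the sampler uses $x$ only to draw from $\mathcal N(x,t_mI)$ at the smallest selected index $m$. Its output laws from $x$ and $x'$ are therefore within $\|x-x'\|\,\E t_m^{-1/2}$ in total variation. At a coarse scale $m\le\nu$, and each value has probability at most $3/\nu$. Thus
\[
\E t_m^{-1/2}\le\frac3\nu\sum_{m=1}^\nu(m\Delta)^{-1/2}\le6h^{-1/2}.
\]
At a fine scale $t_m=\Delta>h$. Since $h\ge1/(2D)$, Theorem~\ref{thm:compress} and the triangle inequality give the estimate.

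For the converse, use the construction of Appendix~\ref{app:mem} with $J=\lceil2\kappa^2/\delta^2\rceil$ and the inputs $(\pm\kappa/\sqrt{2J},0,\dots,0)$. They belong to group $0$ and have $\zeta_0=\pm\kappa$. Steps 2, 3 and 5 apply from time $0$. Each input keeps its sign with probability at least $0.99$ and has action at most $C\Phi(J)\le C\Phi(\delta^{-2})$.
\end{proof}

\subsection{The Generalization Bound}\label{app:gen}
\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $u_{h,\theta}(x,y)$ be the expected loss of the sampler at scale $h$. Condition on the selected indices, and let $L$ be the resulting number of tests. Attach to each data point an independent copy of the sampler's Gaussian and uniform variables. The loss is now a deterministic function of $\theta$ and the enlarged data point.

Run the sampler on $N$ such points in parallel. The answers in earlier rounds determine the current states, and hence the next $N$ tests. Each round has at most $e^{N\varrho}$ patterns of answers. As $\theta$ varies, there are thus at most $e^{LN\varrho}$ loss vectors.

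Apply Lemma~\ref{lem:offset} to the loss and to its negative. Then move the expectations over the selected indices and the attached variables inside the supremum, by Jensen's inequality. Since $\E L\le3/h$, the result is $\E\sup_\theta\pm(P-P_N)u_{h,\theta}\le\eta+15\varrho/(h\eta)$. Choosing $\eta=\sqrt{\varrho/h}$ gives
\begin{equation}\label{eq:uniform}
\E\sup_\theta\pm(P-P_N)u_{h,\theta}\le16\sqrt{\varrho/h},
\end{equation}
which is trivial when $\varrho>h$. Averaging over the scales used by $Q_\theta^D$ gives the bound $C\sqrt{D\varrho}$.

Changing one sample changes either supremum by at most $1/N$. McDiarmid's inequality therefore gives the high-probability bound for the difference between the test and training losses of $Q_\theta^D$. By Theorem~\ref{thm:compress}, this training loss is within $C\widehat\cA(\theta)/\Phi(D)$ of $\widehat R(\theta)$, and $R^D(\theta)$ is within $C\cA(\theta)/\Phi(D)$ of $R(\theta)$.
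\end{proof}

\subsection{The Minimax Lower Bound}\label{app:lower}
\begin{lemma}\label{lem:lower}
Let $A\ge1$ and $p\ge p_0$. For an integer $J\ge1$, put $\alpha_J=\min\{1,A/\Phi(J)\}$. Then
\[
\cE_p(A,N)\ge\frac1C\min\Big\{\alpha_J,\sqrt{\alpha_J\,pJ/N}\Big\}.
\]
\end{lemma}
\begin{proof}
We use Assouad's method \cite{tsybakov}. Apply Theorem~\ref{thm:mem} with $k=\lfloor p/p_0\rfloor$, and take the classification error of the sign of the first coordinate as the loss. Let $C_1\ge1$ be the constant in that theorem, and set
\[
\alpha=\frac{\alpha_J}{2C_1},\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac{kJ}{6\alpha N}}\Big\}.
\]
Under $\mu_b$, each $x_{jl}$ has mass $\alpha/(kJ)$ and carries the label $b_{jl}$ with probability $(1+\gamma)/2$. The remaining mass is on $x_0$, whose label is a fair coin. The network of Theorem~\ref{thm:mem} has action at most $A/2+1/2\le A$. Its risk exceeds the Bayes risk by at most $\alpha\gamma/100$.

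Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of
\[
\frac{N\alpha\gamma}{kJ}\log\frac{1+\gamma}{1-\gamma}\le\frac{3N\alpha\gamma^2}{kJ}\le\frac12 .
\]
By Pinsker's inequality the two laws are within $1/2$ in total variation. For uniformly random $b$, any learner thus predicts $-b_{jl}$ at $x_{jl}$ with probability at least $1/4$. Its average risk exceeds the Bayes risk by at least $\alpha\gamma/4$. Hence $\cE_p(A,N)\ge\alpha\gamma/5$.
\end{proof}

\subsection{The Integral Test and the Quadratic Cost}\label{app:test}
We first record how a uniform bound yields a learner. Suppose each $\theta$ determines a predictor with test loss $\widetilde R(\theta)$, and
\begin{equation}\label{eq:oracle}
\E\sup_\theta\big[\widetilde R(\theta)-\widehat R(\theta)-\lambda'\widehat\cA(\theta)\big]\le\varepsilon' .
\end{equation}
Let $\hat\theta$ minimize $\widehat R+\lambda'\widehat\cA$ to within $1/N$. Comparing with any fixed $\theta$ of action at most $A$ and taking expectations gives
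\begin{equation}\label{eq:learner}
\E\widetilde R(\hat\theta)\le R(\theta)+\lambda'A+\varepsilon'+1/N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By \eqref{eq:uniform} and Theorem~\ref{thm:compress}, condition \eqref{eq:oracle} holds with $\widetilde R=R^D$, $\lambda'=C/\Phi(D)$ and $\varepsilon'=C\sqrt{D\varrho}$. This proves the upper bound. The lower bound is Lemma~\ref{lem:lower} with $J=\lceil N/p\rceil$, together with \eqref{eq:elem}.

If \eqref{eq:test} holds, then $\Phi$ is unbounded, and the choice $D=\sqrt{N/p}$ makes the upper bound tend to zero. Otherwise $\Phi$ is bounded, and the lower bound stays away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates} for $q\le2$, and of Corollary~\ref{cor:lambda}]
For $q<2$ the function $\Phi$ is bounded, so Theorem~\ref{thm:test} applies directly. For $q=2$ we have $\Phi(N/p)=\log(eN/p)$. With $D=\sqrt{N/p}$,
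\[
\Phi(D)\ge\tfrac12\log(eN/p),\qquad\sqrt{D\varrho}\le C(p/N)^{1/5}\le C/\log(eN/p).
\]
The two bounds in Theorem~\ref{thm:test} therefore match, since $A\ge1$ and $\cE_p\le1$. The same estimates in Theorem~\ref{thm:gen} give the first part of the corollary.

For the second part, apply Theorem~\ref{thm:mem} with $k=\lfloor p/p_0\rfloor$ and $J=100\lceil N/k\rceil$. Let the input be uniform on the $x_{jl}$, with label $b_{jl}$. On every sample, the memorizing network has objective at most $0.01+C\lambda\sigma^2\log(eN/p)$. This is at most $0.02$ under the stated condition. A test input is absent from the sample with probability at least $0.99$. So, for uniformly random $b$, every learner has average test error at least $0.495$.
\end{proof}

\subsection{Powers Above Two}\label{app:power}
\begin{proof}[Proof of Theorem~\ref{thm:rates} for $q>2$]
Put $\beta=q/2-1$, $D_0=A^{1/\beta}$ and $\Lambda=\log(eN)$. The exponent in $r_N$ equals $\beta/(\beta+\max\{1,\beta\})$.

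\emph{Lower bound.} We have $\Phi(J)\le CJ^\beta$. For $t\in(0,1]$, Lemma~\ref{lem:lower} with $J=\lceil D_0/t\rceil$ gives
\[
\cE_p(A,N)\ge\frac1C\min\Big\{t^\beta,\sqrt{t^{\beta-1}D_0p/N}\Big\}.
\]
Take $t=1$ if $\beta\ge1$ or $D_0p\ge N$. Otherwise take $t=(D_0p/N)^{1/(1+\beta)}$.

\emph{Upper bound.} Let $\varepsilon=D_0\varrho$, which is at most $\Lambda D_0p/N$. If $\varepsilon>1$, the claim follows from $\cE_p\le1$. Otherwise put $t=\varepsilon^{1/(\beta+\max\{1,\beta\})}\in[\varepsilon,1]$. Let $h^\circ$ be the largest scale not exceeding $1/D_0$, and let $h_*$ be the largest scale not exceeding $th^\circ$. Then $h_*\ge\varrho/4\ge1/(4N)$, so there are at most $C\Lambda$ scales between them. We use the decomposition
\begin{equation}\label{eq:chain}
u_{h_*,\theta}=u_{h^\circ,\theta}+\sum_{h_*\le h<h^\circ}(u_{h,\theta}-u_{2h,\theta}).
\end{equation}

Fix $h$ in this sum, and let $B=1/(40\sqrt{h\Lambda})$. Let $\theta^B$ be the network with velocities $f_m\mathbf 1\{\|f_m\|<B\}$. Lemma~\ref{lem:scale} holds for arbitrary measurable velocities, and $\chi(\sqrt{2h}\,B)\le N^{-2}$. Applying it to $\theta^B$ at scales $h$ and $2h$, without killing, gives
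\begin{equation}\label{eq:gated}
|u_{h,\theta^B}-u_{2h,\theta^B}|\le C/N\quad\text{pointwise.}
\end{equation}

For $h'\in\{h,2h\}$, run the sampler at scale $h'$ on $\theta$ and on $\theta^B$ with the same randomness. Let $Z$ be the difference of the two losses. It vanishes unless the first run meets a speed of at least $B$. The killed version of Lemma~\ref{lem:scale} gives
\[
\E\big[|Z|\,\big|\,x,y\big]\le\frac Ch\big(h^{q/2}+B^{-q}\big)\cA_\theta(x)\le C\Lambda^{q/2}h^\beta\cA_\theta(x).
\]
The condition $\|f_m(X)\|<B$ is itself a test \eqref{eq:query}, with $\xi=0$ and $a'=0$. If one run makes $L$ moves, then $Z$ is determined by $3L$ tests of $\theta$. It therefore has at most $e^{3LN\varrho}$ value vectors on $N$ points.

Apply Lemma~\ref{lem:offset} to $Z$ for $h'=h$ and to $-Z$ for $h'=2h$, with $\eta=(h_*/h)^\beta$. Average over the sampler's randomness as in Appendix~\ref{app:gen}, and use \eqref{eq:gated} and $\varrho\ge1/N$. This yields
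\[
\E\sup_\theta\Big[(P-P_N)(u_{h,\theta}-u_{2h,\theta})-C\Lambda^{q/2}h_*^\beta\,\widehat\cA(\theta)\Big]
\le C\varrho\,h^{\beta-1}h_*^{-\beta}
\le C\varepsilon\,t^{-\max\{1,\beta\}}=Ct^\beta .
\]
For the second inequality, the middle expression is monotone in $h$, so it suffices to check $h=h_*$ and $h=h^\circ$.

By \eqref{eq:uniform}, the first term of \eqref{eq:chain} contributes at most $C\sqrt\varepsilon\le Ct^\beta$. Lemma~\ref{lem:scale} also gives $P_Nu_{h_*,\theta}\le\widehat R(\theta)+Ch_*^\beta\widehat\cA(\theta)$. Summing over scales, we find that \eqref{eq:oracle} holds for the sampler at scale $h_*$, with
\[
\lambda'=C\Lambda^{q/2+1}h_*^\beta,\qquad\varepsilon'=C\Lambda t^\beta .
\]
Finally, $h_*^\beta A\le t^\beta$ and $1/N\le t^\beta\le\Lambda r_N$. Hence \eqref{eq:learner} gives $\cE_p(A,N)\le C\Lambda^{q/2+2}r_N$.
\end{proof}

\end{document}
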